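# Factored value functions at long horizons in randomly wired MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored value functions rest on the hypothesis that the value function of a compactly described Markov decision process (MDP) is close to a sum of local terms. The usual guarantees either assume weak interactions or use terms whose scopes grow with the horizon. We remove both restrictions for almost every wiring of a network in which $n$ variables share a strictly positive transition table and receive their parents from a fixed number of permutations. We first show that the fully factored belief update on such a network makes the marginals agree exponentially fast, from every initial belief. If the mean-field map of the table is stable, it follows that terms of scope $\mathrm{poly}(1/\epsilon)$ approximate the value function to within $\epsilon n$ in every state, at all horizons up to $n^c$ for a constant $c>0$. Some stability assumption is necessary. Under stability, the value determination algorithm of Koller and Parr converges, and near-optimal planning with a fixed set of global actions takes polynomial time. Without stability, a controller that may reset a small fraction of the variables can nearly match the optimum, at horizons up to exponential in $n$.

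## 1 Introduction

A dynamic Bayesian network (DBN) describes a process with exponentially many states by a few small tables. Its value function usually has no comparable description. Koller and Parr [1999] proposed that it is nevertheless often close to a *factored* function, a sum of terms that each involve few variables. Their algorithm alternates dynamic programming with least-squares projection. The weights of the projection are a product approximation to the stationary distribution, obtained by the method of Boyen and Koller [1998] (BK).

Two questions underlie this approach. Why should the value function be nearly factored? And why should the product weights be good enough?

There are two standard answers to the first question. One is discounting. With $K$ parents per variable and horizon $h=1/(1-\gamma)$, ignoring the distant future gives terms of scope about $K^{h\log(h/\epsilon)}$, which is useless once $h$ reaches $\log n$. The other is weak interaction: if the worst-case influences on each variable sum to less than one, the scope need not depend on $h$ [Qu *et al.*, 2020]. This condition excludes slightly noisy logical gates. For the second question, Koller and Parr assume that the weights have small relative error at every state, and they note that BK does not guarantee this.

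We answer both questions for typical network structures with arbitrarily strong interactions. We fix a strictly positive table, give it to $n$ variables, and assign parents by $K$ random permutations. The table defines a *mean-field map* on distributions over a single variable. For almost every wiring, we prove the following.

- The BK marginals approach a common value exponentially fast, from every initial belief and under every sequence of tables with a fixed noise level (Theorem 4.3).
- If the mean-field map is stable, the value function is uniformly close to a factored one whose scopes depend on neither $n$ nor $h$, provided $h\le n^c$ (Theorem 5.1). Two attracting fixed points with different rewards rule this out (Proposition 5.2).
- Under stability, projected dynamic programming with BK weights converges. With suitable local bases, its error per reward term in the true stationary norm is exponentially small in the cluster size, over the same range of horizons (Theorem 5.3).
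- With a fixed, stable set of global actions, near-optimal planning takes polynomial time for every discount factor. Without stability, this remains true for $h\le e^{cn}$ if our controller may reset a small fraction of the variables at each step (Theorems 6.2 and 6.3).

The main difficulty is that the same wiring is used at every step. The network looks like a tree for only about $\log n$ steps. After that, the state may have adapted to the wiring, and an arbitrary initial state may be adapted to it from the start. We must show that no such adaptation lasts.

## 2 Preliminaries

Each variable takes values in a set $\Sigma$ of size $q$. Let $\Delta$ be the set of distributions on $\Sigma$, and $\Delta_\eta$ the set of those whose probabilities are all at least $\eta/q$. We fix $q,K\ge2$ and $0<\eta<1$, and put $\beta=\sqrt{1-\eta}$. A *table* is a map $Q:\Sigma^K\to\Delta_\eta$. We extend it multilinearly to $\Delta^K$, which amounts to giving it independent inputs.

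A *wiring* is a tuple of permutations $\pi_1,\dots,\pi_K$ of $[n]$ such that each node $v$ has $K$ distinct parents $\pi_i(v)$. We write $vi$ for $\pi_i(v)$. For a word $w$ over $[K]$, the ancestor $vw$ is obtained by applying the letters in order. *Almost every* wiring means a fraction that tends to one as $n\to\infty$. In one step of the process, each $X_v'$ is drawn independently from $Q(X_{v1},\dots,X_{vK})$. We write $P$ for the transition operator.

Any fixed DBN with positive tables can serve as a template for this model. We let $\Sigma$ be its state space and use one permutation for each of its arcs, including arcs from a variable to its own successor. Each node is then a copy of the DBN that reads its inputs from other copies.

The *BK update* on $\Delta^n$ and the *mean-field map* on $\Delta$ are
$$F(p)_v=Q(p_{v1},\dots,p_{vK}),\qquad \Phi(m)=Q(m,\dots,m).$$
A finite family of tables is *stable* if every composition of $t$ of its mean-field maps has Lipschitz constant at most $C\theta^t$, for some $C$ and $\theta<1$. By compactness, a single table is stable if $\Phi$ has a globally attracting fixed point at which its derivative has spectral radius below one.

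**Example 2.1:** Let $\Sigma=\{\pm1\}$. The table outputs the majority of $y_1,y_2,y_3,-y_4,-y_5$ with probability $1-\eta$, and a random sign otherwise. In terms of means,
$$\Phi(\mu)=(1-\eta)(3\mu+2\mu^3+3\mu^5)/8.$$
The table is stable for every $\eta>0$, although its worst-case influences sum to $5(1-\eta)$.

Now split the nodes into two halves, and let $\pi_1,\pi_2,\pi_3$ preserve the halves while $\pi_4,\pi_5$ exchange them. Negating the variables in one half turns the rule into ordinary majority. If $15(1-\eta)/8>1$, then $F$ has fixed points with opposite nonzero means on the two halves. Such wirings can be locally tree-like, so local structure alone cannot give our results. ∎

We write $|\cdot|$ for the Euclidean norm. For a vector indexed by nodes, $\|u\|^2=\frac1n\sum_v|u_v|^2$ and $\bar u=\frac1n\sum_vu_v$. Throughout, $U$ is a uniformly random node. Entropy, mutual information and relative entropy are $H$, $I$ and $D$. The *total correlation* $\mathrm{TC}$ of several variables is the sum of their entropies minus their joint entropy. For $m\in\Delta_\eta$,
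$$\tfrac12|p-m|^2\le D(p\|m)\le (q/\eta)|p-m|^2. \qquad (1)$$
The constants $C$, $c>0$ and $\lambda<1$ may change from line to line. Through Section 4 they depend only on $q,K,\eta$.

We need four properties of the wiring. None of them refers to the table. Let $T_n=\lfloor\frac14\log_Kn\rfloor-1$, and call $v$ *good* if its ancestors $vw$, $|w|\le T_n$, are distinct.

**Lemma 2.2:** *Fix $\kappa>0$, $\tau\ge1$ and a finite label set. There is $\delta>0$ such that almost every wiring has the following properties.*

*(a) All but $n^{3/4}$ nodes are good.*

*(b) Every set of $s\le\delta n$ nodes spans at most $(1+\kappa)s$ arcs.*

*(c) For all scalars $(c_w)_{|w|=\tau}$, the map $u\mapsto(\sum_wc_wu_{vw})_v$ has norm at most $(\tau+2)(\sum_w c_w^2)^{1/2}$ on vectors with $\bar u=0$.*

*(d) Define the type of a labeling $z$ of the nodes as the law $\nu$ of $(z_U,z_{U1},\dots,z_{UK})$, and let $\nu_0$ be the common marginal. At most $n^{O(1)}e^{n(H(\nu)-KH(\nu_0))}$ labelings have type $\nu$.*

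**Proof:** Independent uniform permutations form a wiring with probability bounded away from zero [Erdős and Kaplansky, 1946], so we may work with independent permutations.

(a) Expose the at most $n^{1/4}$ ancestors of $v$ one at a time. A repetition has probability at most $2n^{-1/2}$. Apply Markov's inequality.

(b) A violating set of size $s$ exists with probability at most $\binom ns2^{Ks}(s/n)^{(1+\kappa)s}\le(e2^K(s/n)^\kappa)^s$. For small $\delta$, the sum over $s\le\delta n$ tends to zero.

(c) The norm of a fixed polynomial in independent random permutation matrices, restricted to vectors of mean zero, converges in probability to its norm in the regular representation of the free group [Bordenave and Collins, 2019, Theorem 3]. For a combination of words of length $\tau$, the latter norm is at most $(\tau+1)(\sum_w c_w^2)^{1/2}$ [Haagerup, 1979]. A finite net of coefficient vectors gives uniformity.

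(d) Let $M_\nu$ and $M_{\nu_0}$ be the multinomial coefficients of the two types. The expected number of labelings is $M_\nu/M_{\nu_0}^K$. Apply Stirling's formula, Markov's inequality, and a union bound over the polynomially many types. ∎

We also need three consequences of noise. From here through Section 4, the table may change at every step, so that $p(t+1)=F_t(p(t))$. Composing $\tau$ consecutive tables gives a multilinear map $Q^\tau$ with
$$p_v(t+\tau)=Q^\tau\big((p_{vw}(t))_{|w|=\tau}\big). \qquad (2)$$
We suppress its dependence on $t$.

**Lemma 2.3:** *(a) If the arguments of $Q^\tau$ are independent random elements of $\Delta$, its output $B$ satisfies $E|B-EB|^2\le\beta^{2\tau}$.*

*(b) Let $m\in\Delta_\eta$, and let $J_w$ be the derivative of $Q^\tau$ in argument $w$ at $(m,\dots,m)$. If the entries of $y$ sum to zero, then $\sum_w|J_wy|^2\le(q/\eta)\beta^{2\tau}|y|^2$.*

*(c) $D(Q(p_1,\dots,p_K)\|\Phi(m))\le\beta^2\sum_iD(p_i\|m)$.*

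**Proof:** Write $Q=(1-\eta)Q'+\eta\cdot\mathrm{uniform}$, with $Q'$ stochastic. Part (c) follows from convexity and data processing.

For a random $B\in\Delta$, let $\chi(B)\le1$ be the least constant such that $\mathrm{Var}(B\cdot f)\le\chi(B)\mathrm{Var}_{EB}(f)$ for all $f$. Let $B_1,\dots,B_K$ be independent with means $m_i$, and put $B=Q(B_1,\dots,B_K)$. Each operator $f\mapsto B_i\cdot f$ preserves constants and means, and has squared norm $\chi(B_i)$ on functions of mean zero. Taking tensor products, as in [Witsenhausen, 1975], gives
$$\mathrm{Var}(B\cdot f)\le\max_i\chi(B_i)\,\mathrm{Var}_{\otimes m_i}(Qf).$$
Let $m'=Q'(m_1,\dots,m_K)$. By Jensen's inequality and concavity of variance in the measure,
$$\mathrm{Var}_{\otimes m_i}(Qf)\le(1-\eta)^2\mathrm{Var}_{m'}(f)\le\beta^2\mathrm{Var}_{EB}(f). \qquad (3)$$
Thus each level multiplies the largest $\chi$ by at most $\beta^2$. Summing over indicators $f$ gives $E|B-EB|^2\le\chi(B)$, which proves (a).

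For (b), use the inputs $m\pm sy$, with independent signs and small $s$. Each has $\chi\le s^2(q/\eta)|y|^2$. By Parseval's identity, the output has $E|B-EB|^2\ge s^2\sum_w|J_wy|^2$. ∎

## 3 Approximate agreement of beliefs

Our first goal is to show that every BK orbit has a time, bounded independently of $n$, at which its marginals nearly agree. We do this by observing the orbit through samples.

Fix an orbit and a constant $T$. Given $U$, let $Y_w(t)$ be a pair of independent samples from $p_{Uw}(t)$. These pairs are drawn independently for all words $w$ and times $0\le t\le T$. We omit the subscript for the empty word. For a set $S$ of times, write $Y_w(S)=(Y_w(t))_{t\in S}$, and define
$$\Gamma_\tau(S)=\mathrm{TC}\big(Y_w(S):|w|=\tau\big),\qquad b_s=I\big(U;Y(s)\mid Y([s+1,T])\big).$$
Thus $b_s\le2\log q$ measures how poorly a node's belief at time $s$ can be predicted from its later samples. This quantity controls the dependence among its ancestors.

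**Lemma 3.1:** *Fix $T$ and $\tau$. For almost every wiring, uniformly over tables, orbits and $s\le T$,*
$$\Gamma_\tau([s,T])\le K^\tau b_s+o(1).$$

**Proof:** Run two independent copies of the true process from time $s$ to $T$, each started from $\bigotimes_vp_v(s)$. Let $Z_v$ be the pair of trajectories at $v$. Put $Z_{\rm pa}=(Z_{U1},\dots,Z_{UK})$ and
$$b=H(Z_U\mid Z_{\rm pa})-H(Z)/n.$$

Fix $j<\tau$, and label node $v$ by $\hat Z_v=(Z_{vw})_{|w|\le j}$. Let $\nu$ be the random type of this labeling. We can specify $\hat Z$ by its type and its index within that type. Lemma 2.2(d) therefore gives
$$H(Z)/n=H(\hat Z)/n\le E[H(\nu)-KH(\nu_0)]+o(1).$$
Generate the process from independent random seeds, one for each node. Each seed affects boundedly many labels, so each entry of $\nu$ has variance $O(1/n)$. We may thus replace $\nu$ by its mean, at a cost of $o(1)$. Rearranging,
$$\mathrm{TC}(\hat Z_{U1},\dots,\hat Z_{UK})\le H(\hat Z_U\mid\hat Z_{U1},\dots,\hat Z_{UK})-H(Z)/n+o(1)\le b+o(1).$$
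The last step holds because the parents' labels contain $Z_{\rm pa}$ and every entry of $\hat Z_U$ except $Z_U$.

Let $c_j=\mathrm{TC}(Z_{Uw}:|w|=j)$. Group the words by their first letter. Since each $Ui$ is uniform, $c_{j+1}\le Kc_j+b+o(1)$. As $c_0=0$, we obtain $c_\tau\le K^\tau b+o(1)$.

To bound $b$, put $H_{\rm tr}=\sum_{t=s}^{T-1}H(Z_U(t+1)\mid Z_{\rm pa}(t))$. All nodes use the same table, so the chain rule gives
$$\begin{aligned}H(Z)/n&=H(Z_U(s)\mid U)+H_{\rm tr},\\ H(Z_U\mid Z_{\rm pa})&\le H\big(Z_U(s)\mid Z_U([s+1,T])\big)+H_{\rm tr}.\end{aligned}$$

Suppose $U$ is good. The variable $Z_{Uw}(t)$ depends only on the random choices made at nodes $Uww'$ at times $t-|w'|$. For fixed $|w|$, these space-time trees are disjoint for different $(w,t)$. The variables are therefore independent given $U$, and by (2) they have the laws of the $Y_w(t)$. Other values of $U$ change the entropies by $o(1)$. Hence $c_\tau=\Gamma_\tau([s,T])+o(1)$, and subtracting the last two displayed lines gives $b\le b_s+o(1)$. ∎

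Conversely, near independence of the ancestors makes the belief predictable.

**Lemma 3.2:** *Let $\tau\ge1$, $t\notin S$ and $W=(Y_w(S))_{|w|=\tau}$. There is a function $g(W)\in\Delta_\eta$ such that*
$$E|p_U(t+\tau)-g(W)|^2\le\beta^{2\tau}+3\sqrt{\Gamma_\tau(S\cup\{t\})-\Gamma_\tau(S)}.$$

**Proof:** Split $(Y_w(t))_{|w|=\tau}$ into its two sample vectors $y,y'$. By (2), the left side equals
$$E\langle Q^\tau(y)-g(W),\,Q^\tau(y')-g(W)\rangle,$$
and the integrand lies in $[-2,2]$. Given $W$, replace the law of $(Y_w(t))_w$ by the product of the laws of $Y_w(t)$ given $Y_w(S)$. By the chain rule, the expected relative entropy between these laws is the increment of $\Gamma_\tau$. By Pinsker's inequality, the replacement changes the expectation by at most the square-root term.

Under the product law, the pairs are samples from independent random beliefs $B_w$, where $B_w$ has the law of $p_{Uw}(t)$ given $Y_w(S)$. Take $g(W)$ to be the mean of $Q^\tau((B_w)_w)$, and apply Lemma 2.3(a). ∎

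We now use each of these lemmas twice.

**Lemma 3.3:** *For every $\epsilon>0$ there is $T$ such that, for almost every wiring, every orbit has $\|p(t)-\bar p(t)\|\le\epsilon$ at some time $1\le t\le T$.*

**Proof:** Choose $\tau_0$ and $b>0$ with $\beta^{2\tau_0}+3\sqrt{2K^{\tau_0}b}\le\epsilon^2$. Then choose $\tau$ and $\delta>0$ with $(2q/\eta)(\beta^{2\tau}+3\delta)\le b/4$.

For any fixed $T$ and large $n$, Lemma 3.1 gives $\Gamma_\tau([0,T])\le2K^\tau\log q+1$. Start with $S=\emptyset$, and keep adding a time to $S$ as long as one raises $\Gamma_\tau(S)$ by more than $\delta^2$. Since $\Gamma_\tau$ is monotone, this stops with $|S|$ bounded independently of $T$.

Let $W$ be as in Lemma 3.2. For $t\notin S$ with $t+\tau\le T$, that lemma and (1) give
$$I(U;Y(t+\tau)\mid W)\le2E\,D(p_U(t+\tau)\|g(W))\le b/4.$$
This covers all but $|S|+\tau$ times in $[0,T]$. The samples $Y(t)$ are independent given $(U,W)$, so
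$$\sum_{s=0}^Tb_s=I(U;Y([0,T]))\le H(W)+\sum_{t=0}^T I(U;Y(t)\mid W)\le C_0+bT/4,$$
where $C_0$ does not depend on $T$.

Take $T\ge\max(2\tau_0,4C_0/b)$. Then some $s\le T-\tau_0$ has $b_s\le b$. At this time, Lemma 3.1 gives $\Gamma_{\tau_0}(\{s\})\le2K^{\tau_0}b$ for large $n$. By Lemma 3.2 with $S=\emptyset$, the vector $p(s+\tau_0)$ is within $\epsilon$ of a constant vector, and hence of its mean. ∎

## 4 Exponential agreement of beliefs

A value function sums errors over time, so Lemma 3.3 is not enough: we need a summable rate. Linearization does not supply one, because a vector with small $\|u\|$ may be large on a sparse set of nodes. We treat small entries and sparse entries separately.

Fix $m\in\Delta_\eta$, and let $m_t$ be its mean-field orbit. For $p(0)=m+u\in\Delta^n$, put $u(t)=p(t)-m_t$ and $\Psi(u)=u(\tau)$. The derivative of $\Psi$ at zero is $(Ju)_v=\sum_wJ_wu_{vw}$. Apply Lemma 2.2(c) to each matrix entry, in an orthonormal basis of the vectors on $\Sigma$ that sum to zero. With Lemma 2.3(b), this gives
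$$\|Ju\|\le C(\tau+1)\beta^\tau\|u\|\qquad\text{if }\bar u=0. \qquad (4)$$
For sparse $u$, nearly the same bound holds for the nonlinear map.

**Lemma 4.1:** *Suppose that the wiring satisfies Lemma 2.2(b), and that $u$ is supported on a set $L$ with $K^{\tau+1}|L|\le\delta n$. Then*
$$\|\Psi(u)\|\le C(\tau+1)\beta^\tau\|u\|+C\sqrt{\kappa K^{\tau+1}|L|/n}.$$

**Proof:** Let $N$ be the set of nodes with an ancestor in $L$ at depth at most $\tau$. Then $|N|\le K^{\tau+1}|L|$, and $u(t)$ vanishes outside $N$ for $t\le\tau$. Direct arcs from parent to child. By Lemma 2.2(b) and the deficiency form of Hall's theorem, all but $\kappa|N|$ arcs inside $N$ can be matched to one of their endpoints, with no node used twice.

Call a node a *receiver* if it is matched to an arc that enters it, and call that arc *primary*. The other nodes of $N$ are *senders*, and the other arcs inside $N$ are *secondary*. The matched secondary arcs leave distinct senders. Every arc inside $N$ that enters a sender is secondary.

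Let $A_t$ be the sum of $D(p_v(t)\|m_t)/n$ over senders $v$. Let $A_t'$ be the same sum over the tails of secondary arcs, with multiplicity. The two observations above and Lemma 2.3(c) give
$$A_t'\le A_t+C\kappa|N|/n,\qquad A_{t+1}\le\beta^2A_t'.$$
By (1), it follows that $A_t'\le C(\beta^{2t}\|u\|^2+\kappa|N|/n)$.

In step $t$, replace the input on each secondary arc by $m_t$. This changes the output by a vector $e(t)$ with $\|e(t)\|^2\le CA_t'$. After the replacement each node has at most one perturbed input, so multilinearity gives exactly
$$u(t+1)=B_tu(t)+e(t).$$
Here $B_t$ applies the one-step derivative along each primary arc, and is zero elsewhere.

For a product $B$ of $j$ consecutive such operators, $(By)_v$ is either zero or $J_wy_{vw}$ for a single word $w$ of length $j$. Each map $v\mapsto vw$ is a bijection, so Lemma 2.3(b) gives $\|By\|\le C\beta^j\|y\|$. Consequently,
$$\|u(\tau)\|\le C\beta^\tau\|u\|+C\sum_{t<\tau}\beta^{\tau-1-t}\Big(\beta^t\|u\|+\sqrt{\kappa|N|/n}\Big),$$
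which proves the claim. ∎

**Lemma 4.2:** *There are $\tau$ and $\epsilon>0$ such that, for almost every wiring and all tables and $m\in\Delta_\eta$, we have $\|\Psi(u)\|\le\|u\|/2$ whenever $\bar u=0$ and $\|u\|\le\epsilon$.*

**Proof:** Choose $\tau$ so that the coefficients of $\|u\|$ in (4) and Lemma 4.1 are at most $1/10$. Below, $\Lambda$ denotes constants that depend only on $q,K,\eta,\tau$. We will choose $M,\xi,\kappa,\epsilon$ in that order, with $\xi<1$.

For some $1\le j\le M$, the entries with $\xi^{j+1}<|u_v|\le\xi^j$ form a vector $u^{\rm mid}$ of norm at most $\|u\|/\sqrt M$. Let $u^{\rm lo}$ and $u^{\rm hi}$ consist of the smaller and larger entries. The support $L$ of $u^{\rm hi}$ satisfies $\sqrt{|L|/n}\le\xi^{-j}\|u\|$. Deleting $u^{\rm mid}$ changes $\Psi(u)$ by at most $\Lambda\|u\|/\sqrt M$.

Consider the remainder
$$e=\Psi(u^{\rm hi}+u^{\rm lo})-\Psi(u^{\rm hi})-Ju^{\rm lo}.$$
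If $v$ has no depth-$\tau$ ancestor in $L$, Taylor's theorem gives $|e_v|\le\Lambda\xi^{j+1}\sum_w|u^{\rm lo}_{vw}|$. At the remaining nodes, of which there are at most $K^\tau|L|$, we have $|e_v|\le\Lambda\xi^{j+1}$. Hence $\|e\|\le\Lambda\xi\|u\|$.

Since $\bar u=0$, the mean of $u^{\rm lo}$ has norm at most $(M^{-1/2}+\sqrt{|L|/n})\|u\|$. Apply (4) to $u^{\rm lo}$ minus its mean. Apply Lemma 4.1 to $u^{\rm hi}$, which is allowed once $\epsilon$ is small. Altogether,
$$\|\Psi(u)\|\le\Big[\tfrac15+\Lambda\big(M^{-1/2}+\xi+(\sqrt\kappa+\epsilon)\xi^{-M}\big)\Big]\|u\|.$$
The stated order of choices makes the bracket at most $1/2$. ∎

Lemma 3.3 brings every orbit within this $\epsilon$ of agreement, at a time when its mean is in $\Delta_\eta$. Lemma 4.2, with $m$ the current mean, then halves the disagreement every $\tau$ steps. In between, the disagreement grows by at most a constant factor, because $F_t$ is Lipschitz. The Lipschitz bound also controls the evolution of the mean. We have proved:

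**Theorem 4.3:** *There are $C$ and $\lambda<1$, depending only on $q,K,\eta$, such that almost every wiring has the following property. For every sequence of tables, every $p(0)\in\Delta^n$ and every $t\ge0$,*
$$\|p(t)-\bar p(t)\|\le C\lambda^t,\qquad|\bar p(t+1)-\Phi_t(\bar p(t))|\le C\lambda^t.$$

No stability is assumed here, and both the tables and the initial belief may be chosen after seeing the wiring.

## 5 Factored value functions

Constants may now depend on the tables, but never on $n$, $\gamma$ or the state. For a stable family, Theorem 4.3 and a telescoping sum give
$$\|p(t)-m_t\|\le C\Big(\lambda^t+\theta^t+\sum_{s<t}\theta^{t-1-s}\lambda^s\Big)\le C\lambda^t, \qquad (5)$$
after enlarging $\lambda$. Here $m_t$ is any mean-field orbit under the same sequence of tables.

In this section we fix one stable table, with fixed point $m^*$. By (5), the BK iteration converges to $\rho=(m^*)^{\otimes n}$. The reward is $R(x)=\sum_vr_v(x_v)$, with $0\le r_v\le1$. Its value function is $V=\sum_vV_v$, where $V_v=\sum_t\gamma^tP^tr_v$. Recall that $h=1/(1-\gamma)$, and define
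$$V_v^\tau=\sum_{t<\tau}\gamma^tP^tr_v+\gamma^\tau h\,(r_v\cdot m^*).$$
This function depends on fewer than $K^\tau$ variables.

Let $\mu_v(t)$ be the true law of $X_v(t)$ from an initial state $x$. For $t\le T_n$, it equals the BK marginal at every good node. For larger $t$, we condition on $X(t-T_n)$ and use convexity of the norm. In both cases, (5) gives
$$\|\mu(t)-m^*\|\le C(\lambda^t+n^{-c}). \qquad (6)$$
Since $V_v(x)-V_v^\tau(x)=\sum_{t\ge\tau}\gamma^tr_v\cdot(\mu_v(t)-m^*)$, summing (6) yields our main result.

**Theorem 5.1:** *Fix a stable table. For almost every wiring, all $\gamma<1$, all $\tau\ge1$ and every state $x$,*
$$\frac1n\Big|V(x)-\sum_vV_v^\tau(x)\Big|\le\Big(\frac1n\sum_v\big(V_v(x)-V_v^\tau(x)\big)^2\Big)^{1/2}\le C(\lambda^\tau+hn^{-c}).$$

Thus scope $\mathrm{poly}(1/\epsilon)$ gives error $\epsilon n$, for large $n$ and all $h\le n^{c/2}$. This error is a small fraction of the largest reward of a *single* step, although $V$ can be as large as $nh$. The bound holds equally at states that are rarely visited.

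Stability cannot simply be dropped.

**Proposition 5.2:** *Suppose that all $r_v=r$, and that $\Phi$ has attracting fixed points $m_1,m_2$ with $r\cdot m_1\ne r\cdot m_2$. Take wirings that satisfy Lemma 2.2(a). There are no constants $k,C$ such that, for each $\gamma$ and all large $n$, $V$ is uniformly within $Cn$ of a sum of functions of $k$ variables.*

**Proof:** Draw the initial variables independently from $m$. As $n\to\infty$, $EV/n$ tends to $\sum_t\gamma^tr\cdot\Phi^t(m)$. The expectation of the approximation is a polynomial in $m$ of degree at most $k$, and bounded sets of such polynomials are relatively compact. Divide by $nh$, and take subsequential limits as $n\to\infty$ and then $\gamma\to1$. We obtain a polynomial that equals different constants on two open subsets of $\Delta$, which is impossible. ∎

We next consider the algorithm of Koller and Parr. It iterates $f\mapsto\Pi(R+\gamma Pf)$, where $\Pi$ is the orthogonal projection in $L^2(\rho)$ onto a chosen space. Let $\rho^*$ be the true stationary distribution. Variables with a common parent can remain correlated under $\rho^*$, so $\rho$ need not approximate it in relative error.

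For a good node $v$, *level $t$* is the set $\{vw:|w|=t\}$. Let $\mathcal V_v$ be spanned by the functions of at most $k$ variables from a single level $t<\tau$.

**Theorem 5.3:** *Fix a stable table and $k,\tau\ge1$. For almost every wiring, the following hold for all $\gamma<1$.*

*(a) The iteration converges on the space of sums of single-variable functions.*

*(b) For good $v$, the iteration with reward $r_v$ on $\mathcal V_v$ converges to $\hat V_v=\Pi V_v^\tau$. Put $\hat V_v=h\,r_v\cdot m^*$ at the other nodes. Then, with $o(1)$ uniform in $\gamma$,*
$$\Big(\frac1n\sum_vE_{\rho^*}(V_v-\hat V_v)^2\Big)^{1/2}\le C(\lambda^k+\lambda^\tau+hn^{-c})+o(1).$$

**Proof:** (a) Let $\nabla g$ be the derivative of $p\mapsto E_{\otimes p_v}g$ at $p\equiv m^*$. It depends only on the functions $E_\rho[g\mid X_v]$, so $\nabla g=\nabla\Pi g$. It also determines $\Pi g$ up to a constant. For $f$ in our space, $E_{\otimes p_v}Pf=E_{\otimes F(p)_v}f$. Differentiating,
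$$\nabla(\Pi Pf)=\nabla f\circ DF.$$
Modulo constants, projected dynamic programming is therefore the transpose of the linearized BK update. The operator $DF$ preserves both the constant vectors and the vectors of mean zero. Its spectral radius is below one on the former by stability, and on the latter by (4), at the depth chosen in Lemma 4.2. Hence $\gamma\Pi P$ has spectral radius $\gamma$.

(b) Let $\mathcal H_S$ be spanned by the products $\prod_{u\in S}f_u(x_u)$ with $m^*\cdot f_u=0$. These spaces are orthogonal under $\rho$. If $S$ lies in level $t<\tau$, then $P$ maps such a product to $\prod_uQf_u$, whose factors have mean zero and disjoint scopes. Each component $S'$ of the image lies in level $t+1$, determines $S$, and has $|S'|\ge|S|$. A discarded component therefore never contributes to a retained one, and nonconstant components that reach level $\tau$ are discarded. It follows that the limit is $\sum_t\gamma^t(\Pi P)^tr_v=\Pi V_v^\tau$.

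Choose $z>1$ with $z^{K-1}\beta^2=\beta$. Put $\|f\|_z^2=\sum_Sz^{|S|}E_\rho f_S^2$, where $f_S$ is the component of $f$ in $\mathcal H_S$. For a single-variable function of mean zero, (3) gives $\|Pf\|_z^2\le\beta\|f\|_z^2$. Taking tensor products gives the factor $\beta^{|S|}$ on $\mathcal H_S$, and different sets $S$ have orthogonal images. Thus $\|P^t(r_v-r_v\cdot m^*)\|_z^2\le z\beta^t$ for $t<\tau$. Different levels are orthogonal, so
$$E_\rho(V_v^\tau-\hat V_v)^2\le z^{-k}/(1-\beta).$$

To replace $\rho$ by $\rho^*$, run the stationary process for $T_n-\tau$ steps. Given its starting state, and for good $v$, the variables $X_{vw}$ with $|w|<\tau$ have disjoint space-time trees. They are therefore independent, with BK marginals. By (5), their joint law is within $o(1)$ of that under $\rho$ in total variation, on average over $v$. The functions $V_v^\tau-\hat V_v$ are bounded independently of $n$ and $\gamma$, so both this replacement and the nodes that are not good cost $o(1)$. Now apply Theorem 5.1. ∎

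These value functions also guide policy improvement. Suppose that all $r_v=r$. By the proof of (a), the additive solution is a constant plus $\sum_vf_\gamma(x_v)$, where $f_\gamma=\sum_t\gamma^t(D\Phi^\top)^tr$ modulo constants. Stability makes this series converge at $\gamma=1$ as well.

**Corollary 5.4:** *Let $Q$ be stable, and let $\tilde Q$ be a table with $f_1\cdot(\tilde\Phi(m^*)-m^*)>0$. For each sufficiently small fixed $\alpha>0$ and almost every wiring, replacing $Q$ by $(1-\alpha)Q+\alpha\tilde Q$ raises the true long-run average reward by $\Omega(\alpha n)$.*

**Proof:** Some iterate of $\Phi$ is a strict contraction, and this persists for small $\alpha$. By (6), the average reward per variable is $r\cdot m^*_\alpha+o(1)$, where $m^*_\alpha$ is the new fixed point. The derivative of $r\cdot m^*_\alpha$ at zero is $r\cdot(I-D\Phi)^{-1}(\tilde\Phi(m^*)-m^*)$, which is the stated positive quantity. ∎

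## 6 Planning

We now add a fixed finite set $\mathcal A$ of actions. Action $a$ selects a table $Q_a$ for all variables and earns $\sum_vr_a(x_v)$, with $0\le r_a\le1$. Policies may depend on the wiring and on the entire history. We write $V^*$ for the optimal value function. For the algorithms, the data are rational, and polynomial time refers to $n$ and the bit length of $\gamma$.

Let $\hat m(t)\in\Delta$ be the empirical distribution of the variables at time $t$.

**Lemma 6.1:** *Assume Lemma 2.2(a). Fix a policy, a time $s$, $T\le T_n$ and $\delta\ge4n^{-1/4}$. Let $p(j)$ be the BK orbit from $X(s)$ under the actions actually taken. Then $|\hat m(s+j)-\bar p(j)|\le\delta$ for all $j\le T$, except with probability at most*
$$2q(T+1)|\mathcal A|^T\exp\big(-\delta^2n/(2qK^{2T+2})\big).$$

**Proof:** Condition on the history to time $s$, and drive all action sequences by the same independent seeds, one for each node. For a fixed sequence, $E\hat m(s+j)$ is within $\delta/2$ of $\bar p(j)$, since only nodes that are not good contribute to the difference. One seed changes each coordinate of $\hat m(s+j)$ by at most $K^{T+1}/n$. Apply McDiarmid's inequality, and take a union bound over coordinates, times and action sequences. ∎

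**Theorem 6.2:** *Suppose that the family $(Q_a)$ is stable. For almost every wiring and all $\gamma<1$:*

*(a) For each $\tau\le T_n$, $V^*$ is uniformly within $Cn(\lambda^\tau+hn^{-c})$ of a maximum of $|\mathcal A|^\tau$ factored functions of scope less than $K^\tau$.*

*(b) Given $x$, a policy of value at least $V^*(x)-Chn^{1-c}$ can be computed in polynomial time.*

**Proof:** Let $p(t)$ be the BK orbit from $x$, and $m_t$ the mean-field orbit from the uniform distribution, both under the actions taken. Use Lemma 6.1 with $T=T_n$ and $\delta=n^{-1/5}$. For $t\le T_n$, it gives $E|\hat m(t)-\bar p(t)|\le Cn^{-c}$. For $t>T_n$, apply it from time $t-T_n$ and use (5), obtaining $E|\hat m(t)-m_t|\le Cn^{-c}$.

Using (5) again for $\tau\le t\le T_n$, the value of every policy is within the error stated in (a) of the expectation of
$$n\sum_{t<\tau}\gamma^tr_{a_t}\cdot\bar p(t)+n\sum_{t\ge\tau}\gamma^tr_{a_t}\cdot m_t. \qquad (7)$$
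Each fixed action sequence is a policy, so $V^*(x)$ is within the same error of the maximum of (7). Once the first $\tau$ actions are fixed, the first sum is factored and the maximum of the second is a constant. This proves (a).

For (b), take $\tau=T_n$, and compute each $m_t$ from only the last $T_n$ actions. By stability, this changes $m_t$ by at most $Cn^{-c}$. Maximizing (7) is now a deterministic MDP whose states are action strings of length at most $T_n$. It has polynomially many states, its numbers have polynomial length, and it can be solved by linear programming. ∎

Without stability, small fluctuations may change the long-run outcome. A small amount of extra control compensates for this. An *$\epsilon$-reset* replaces $Q_a$ by $(1-\epsilon)Q_a+\epsilon\sigma$, where the controller chooses $\sigma\in\Delta$.

**Theorem 6.3:** *Fix any family $(Q_a)$ and $0<\epsilon\le1/2$. There is $c>0$, depending on the family and on $\epsilon$, such that the following holds for almost every wiring, all $h\le e^{cn}$ and all $x$. A polynomial-time controller using $\epsilon$-resets obtains value at least $V^*(x)-\epsilon nh$, where $V^*$ is the optimum without resets.*

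**Proof:** Let $\Lambda$ bound the Lipschitz constants of the $\Phi_a$. Take a small $\delta>0$ with $(2+4\Lambda)\delta\le\epsilon\eta/q$, and a finite $\delta$-net $\mathcal N$ of $\Delta$. Add the resets with $\sigma\in\mathcal N$ to the action set. All the resulting tables have noise at least $\eta/2$.

By Theorem 4.3, and Lemma 6.1 on windows of length $T+1$, there are constants $T$ and $c'>0$ for which the following holds under any policy. Each of the inequalities
$$|\hat m(t)-\bar p(t)|\le\delta\quad(t\le T),\qquad|\hat m(t+1)-\Phi_{a_t}(\hat m(t))|\le\delta\quad(t\ge T)$$
fails with probability at most $e^{-c'n}$. The rewards from the first failure onward contribute at most $O(nh^2e^{-c'n})$ in expectation. This is $o(nh)$ if $c=c'/2$, so we may ignore failures.

Define a deterministic MDP on $\mathcal N$. From $g$, one chooses an original action $a$, earns $r_a\cdot g$, and moves to any net point within $(2+2\Lambda)\delta$ of $\Phi_a(g)$. Let $G$ be its optimal value function. Give each string of $T$ original actions the score
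$$\sum_{t<T}\gamma^tr_{a_t}\cdot\bar p(t)+\gamma^TG(g_T),$$
where $g_T$ is a net point nearest to $\bar p(T)$. Let $s^*$ be the best score.

Under a policy without resets, rounding $\hat m(t)$ to the net for $t>T$ gives a legal path from $g_T$. Hence $V^*(x)/n\le s^*+(C\delta+o(1))h$.

Our controller plays the best string and then tracks an optimal path $(g_t,a_t)$, maintaining $|\hat m(t)-g_t|\le2\delta$. Put $m=\Phi_{a_t}(\hat m(t))\in\Delta_\eta$. Then $|g_{t+1}-m|\le(2+4\Lambda)\delta$, so $\sigma=m+(g_{t+1}-m)/\epsilon$ is a distribution. It satisfies $(1-\epsilon)m+\epsilon\sigma=g_{t+1}$, so resetting with the net point nearest to $\sigma$ preserves the invariant. The controller thus earns at least $s^*-(C\delta+o(1))h$ per variable. Choosing $\delta$ small completes the proof. ∎

## 7 Discussion and conclusions

For almost every wiring of a noisy table, a stability condition in fixed dimension gives nearly factored value functions at long horizons, convergence of factored value determination, and efficient planning. Theorem 4.3 explains why: the network cannot sustain any pattern in its marginals other than their average.

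The closest results on value functions are those of Qu *et al.* [2020] and Chakraborty *et al.* [2026]. They prove horizon-independent locality under row-sum and spectral conditions on a matrix of worst-case influences, and they allow arbitrary graphs. We allow strong influences but require a typical graph. Example 2.1 violates their conditions, and it also shows that Theorem 4.3 needs some assumption on the graph. Schmidt and Cui [2026] treat control on sparse graphs through neighborhoods whose radius grows with the horizon.

Mean-field equations for random directed networks are well known in physics [Derrida and Pomeau, 1986; Hatchett *et al.*, 2004; Mozeika and Saad, 2011]. That work includes the prediction that fully asymmetric Ising networks have no spin-glass phase. Its derivations let $n$ grow at a fixed time, from initial states independent of the graph. Theorem 4.3 holds at all times on a single finite graph, and its exponential rate is what allows errors to be summed into a value function.

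Several of our tools are borrowed. The counting step in Lemma 3.1 is a form of the entropy inequalities of Bowen [2010] and of Backhausz and Szegedy [2018]; see also [Backhausz *et al.*, 2022]. The conditioning in Lemma 3.3 resembles correlation rounding [Raghavendra and Tan, 2012]. Lemma 4.1 is a nonlinear analogue of Haagerup's inequality. Vontobel [2013] used graph covers to interpret the Bethe approximation, much as our templates interpret BK. The transpose identity in Theorem 5.3 is an instance of the costate equation of optimal control.

The results have clear limits. Nodes share a table, actions are global, and the constants are large. Arcs from a variable to its own successor are rewired like all others, so we do not cover networks in which every variable keeps a fixed self-arc. The stationary-norm bound in Theorem 5.3 is an average over reward terms. Finally, we have not proved mixing in total variation, and the term $hn^{-c}$ confines Theorem 5.1 to horizons below a power of $n$. Removing that term is the main question left open.
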